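# Preservation of Supermodularity under a Change of State: Possibility for Linear Production and Rigidity across Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

Chen, Long and Qi characterized the constraints under which a parametric linear program has a supermodular optimal value, with the parameters measured in fixed coordinates. We study how much is gained by changing these coordinates through an arbitrary homeomorphism. Suppose that every constraint involves a decision variable and that supermodularity is required for all linear objectives and all right-hand sides. Then nonlinear changes achieve nothing beyond linear ones. A linear change always succeeds with two parameters, while with three there may be no successful change at all. In contrast, consider any linear production problem with constant returns and free disposal. We construct a homeomorphism of the positive orthant that makes its optimal value concave and supermodular for all linear objectives at once, whatever the number of resources. In the original coordinates this is guaranteed only for two resources. Finally, we characterize the assemble-to-order systems that a smooth change of state makes supermodular for all prices and demands. When the bill of materials has full row rank, the characterization covers all homeomorphisms.

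*Key words:* supermodularity, parametric optimization, state transformation, linear production, assemble-to-order

## 1. Introduction

Whether an operations model is supermodular depends on how its state is recorded. Zipkin (2008) obtains the structure of lost-sales inventory systems after passing to partial sums of the pipeline. Chen, Long and Qi (2021), henceforth CLQ, obtain supermodularity in a self-financing inventory model after replacing cash by cash plus the sales value of inventory. A model that violates a necessary and sufficient condition for supermodularity may therefore satisfy it in other variables. This paper asks how far that freedom extends the results of CLQ.

We consider the problem
$$g(t)=\max\{a^Tx:x\in\mathcal S_t\},\qquad \mathcal S_t=\{x:Ax+Bt\le c\},\tag{1}$$
with parameter $t\in\mathbb R^n$, $n\ge2$. As in CLQ, $A$ has no zero rows.

The weakest of the conditions in CLQ is that the graph $\mathcal S$ of the constraints be an additive mostly-sublattice with $\mathcal W^3$. We omit the qualifier $\mathcal W^3$. For convex fibers the condition reads
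$$\mathcal S_{t'}+\mathcal S_{t''}\subseteq\mathcal S_{t'\wedge t''}+\mathcal S_{t'\vee t''}\quad\text{for all }t',t''.\tag{2}$$
Our nonempty fibers are polyhedra with a common recession cone. By separation, (2) holds if and only if the feasible parameters form a sublattice and every finite value function with a linear objective is supermodular on it.

We recall two results. A *lattice-vector* has at most one positive and at most one negative entry. A *circuit* is a nonzero solution of $A^T\lambda=0$ with minimal support. Let $\mathcal N(A,B)$ be the finite set of nonzero vectors $B^T\lambda$, where $\lambda$ runs over the circuits, taken once each up to scaling. Up to scaling, these are the nonzero vectors examined by Algorithm 1 of CLQ.

**Theorem 1** (Theorems 11 and 12, CLQ). *The constraints in (1) satisfy (2) for every $c$ if and only if every member of $\mathcal N(A,B)$ is a lattice-vector.*

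**Theorem 2** (Proposition 4, CLQ). *The constraints $Rx\le t$, $Cx\le0$, $x\ge0$ satisfy (2) on $t\in\mathbb R^2_+$, for all matrices $R$ and $C$.*

Theorem 1 concerns all right-hand sides. Theorem 2, whose model CLQ credit to Zipkin, concerns the single right-hand side $c=0$ and is limited to two resources. We revisit both with the following freedom.

**Definition 1.** A *change of state* for $\mathcal T\subseteq\mathbb R^n$ is a homeomorphism $\varphi$ from a sublattice of $\mathbb R^n$ onto $\mathcal T$. The transformed constraints are $Ax+B\varphi(s)\le c$. The change is *smooth* if it is continuously differentiable with nonsingular Jacobian on the preimage of the interior of $\mathcal T$.

The map $\varphi$ may depend on $A$ and $B$, but not on the objective. When all right-hand sides are considered, it may not depend on $c$ either. Table 1 shows that the two theorems respond to this freedom in opposite ways.

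| Setting | What a change of state achieves | Result |
|---|---|---|
| Every $c$ | No more than a linear change | Theorem 3 |
| Every $c$, $n=2$ | Condition (2), always | Corollary 1 |
| Every $c$, $n=3$ | Possibly nothing, even locally | Example 1 |
| $c=0$, $B\le0$, $t>0$, any $n$ | Concavity and supermodularity, always | Theorem 4 |
| Assemble-to-order (smooth changes, or full row rank) | No more than exchanging components with products | Theorem 6 |

Table 1. Preservation under a change of state.

Earlier preservation results keep the coordinates fixed. This is so for Topkis (1998), for the two-parameter theorem of Chen, Hu and He (2013), and for the later conditions of Long, Qi and Zhang (2024) and Zhou, Jiang and Shen (2026). The closest work in spirit is in economics. Echenique (2004) asks when the strategies of a game can be ordered to exhibit complementarities. Chambers and Echenique (2009) ask when a preference on a finite lattice has a supermodular representation. Each treats one game or one preference, whereas one homeomorphism must here serve an infinite family of value functions. We know of no earlier result that removes the two-resource restriction of Theorem 2 in this way, or that reduces all continuous changes of state to linear ones.

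Section 2 treats all right-hand sides, Section 3 linear production, and Section 4 assemble-to-order (ATO) systems. Section 5 concludes. The longer proofs are in the appendix.

**Notation and convention:** We write $v=v^+-v^-$ for the decomposition into positive and negative parts, $e_i$ for a unit vector, and $\mathbf 1$ for the all-ones vector. The open positive orthant is $\mathbb R^n_{++}$. A *box* is a product of nondegenerate compact intervals. The $i$th rows of $A$ and $B$ are $a_i^T$ and $b_i^T$.

## 2. Main Results for All Right-Hand Sides

Our first result says that if any continuous change of state works on any box, however small, then a linear change works everywhere.

**Theorem 3.** *The following statements are equivalent.*

*(a) There is a continuous injective map $\varphi$ from a box in $\mathbb R^n$ to $\mathbb R^n$ such that $Ax+B\varphi(s)\le c$ satisfies (2) on that box for every $c$.*

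*(b) There is an invertible matrix $L$ such that $L^T\nu$ is a lattice-vector for every $\nu\in\mathcal N(A,B)$.*

*(c) There is an invertible matrix $L$ such that $Ax+BLs\le c$ satisfies (2) on $\mathbb R^n$ for every $c$.*

For smooth $\varphi$ one can take $L$ to be a Jacobian. A homeomorphism, however, need not have a nonsingular derivative anywhere, and Section 3 shows that singular derivatives can be useful. The proof obtains the missing regularity from supermodularity itself.

**Corollary 1.** *If $n=2$, the statements in Theorem 3 hold for all $A$ and $B$.*

To see this, choose $u$ orthogonal to no member of $\mathcal N(A,B)$. Choose $u'$ independent of $u$ and so close to it that each $\nu^Tu'$ has the sign of $\nu^Tu$. Then $L=(u\,|\,{-u'})$ satisfies (b). The corollary does not extend to three parameters.

**Example 1.** Consider the constraints
$$x_k\le t_1+k^2t_3+c_k,\qquad x_k\le kt_2+c'_k,\qquad k=1,\dots,7.$$
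Here $\mathcal N(A,B)$ consists of the vectors $(1,-k,k^2)$, any three of which are independent. A lattice-vector in $\mathbb R^3$ has a zero entry. Under (b), some column of $L$ would thus be orthogonal to three of the seven vectors, which is impossible. Hence no change of state gives (2) for every right-hand side. None gives any of the stronger conditions of CLQ either, since they imply (2).

## 3. Main Results for Linear Production Problems

We now fix $c=0$ and assume $B\le0$ entrywise. These assumptions express constant returns to scale and free disposal of resources. They cover the constraints of Theorem 2 with any number of resources.

**Theorem 4.** *Let $B\le0$, and let $n\ge2$ be arbitrary. There is a homeomorphism $\varphi:\mathbb R^n_{++}\to\mathbb R^n_{++}$ such that*
$$\{(x,s):s\in\mathbb R^n_{++},\ Ax+B\varphi(s)\le0\}$$
*is a convex additive mostly-sublattice. For every linear objective with finite value, $g\circ\varphi$ is concave, supermodular and continuously differentiable. The components of $\varphi$ are themselves continuously differentiable, increasing, concave, supermodular and homogeneous of degree one.*

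The new state has a closed form. Let $\Pi$ subtract from a vector the mean of its entries, and put $\theta=t/\mathbf 1^Tt$. For a small constant $\delta>0$ depending only on $A$ and $B$,
$$s_j=(\mathbf 1^Tt)\exp\big(\Gamma_j(\theta)/\delta\big),\qquad \Gamma(\theta)=\Pi\Big(\sum_{\nu\in\mathcal N(A,B)}(\nu^T\theta)^{1/3}\,\nu-\sum_{i=1}^n\frac{e_i}{\theta_i}\Big),\tag{3}$$
with real cube roots.

Supermodularity of $g$ can fail only at its kinks, which lie on the hyperplanes $\nu^Tt=0$. The cube roots make $\varphi$ cross these hyperplanes at zero normal speed, which removes the kinks. A small $\delta$ then makes each component of $\varphi$ a slowly varying multiple of a Cobb–Douglas function, whose complementarity outweighs the distortion. Removing corners by a homeomorphism that is flat across them is a known idea in real geometry (Ohmoto and Shiota 2017). Our purpose also requires uniform second-order bounds, which (3) provides.

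Example 1 has $B\le0$. With zero right-hand side, all seven kinks meet $\mathbb R^3_{++}$, so no linear change of state works (Lemma 1 in the appendix). Theorem 4 gives a nonlinear change that does. Thus Theorem 3 fails if "every $c$" is replaced by a single $c$.

The next result shows that Theorem 4 cannot be improved in two natural directions.

**Proposition 1.** *Let $n=4$, and consider the constraints*
$$x_k\le t_1+kt_2+k^2t_3,\qquad x_k\le(1+k+k^2)t_4,\qquad k=1,\dots,17.$$

*(a) No smooth change of state for $\mathbb R^4_{++}$ gives (2). Hence the singular Jacobians in Theorem 4 are unavoidable.*

*(b) If decision variables $z$ and constraints $z=t$ are added, no change of state for $\mathbb R^4_{++}$ gives (2). Hence the assumption $B\le0$ cannot be dropped.*

## 4. An Application to ATO Systems

Consider $n\ge2$ components and $q$ products. The bill of materials $R\in\mathbb R_+^{n\times q}$ has columns $R_j$ and no zero rows or columns. With inventory $y\in\mathbb R^n_+$ and demand $d$, the profit is
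$$g(y,d)=\max\{r^Tv-p^Tw-h^Tu:\ Rv+u=y,\ v+w=d,\ v,u,w\ge0\}.$$
A change of state $\varphi$ for $\mathbb R^n_+$ *works* if $g(\varphi(\cdot),d)$ is supermodular for all nonnegative $d,r,p,h$. A matrix satisfies the *3–2 condition* if each of its $3\times2$ submatrices has two linearly dependent rows.

**Theorem 5** (Theorem 15, CLQ). *The identity map works if and only if $R$ satisfies the 3–2 condition.*

Call $L$ a *signed basis* if it is invertible and each of its columns is a column of $(R\,|\,I)$ or the negative of one. The substitution $y=Ls$ counts inventory in a mixture of product kits and single components.

**Theorem 6.** *The following statements are equivalent.*

*(a) Some smooth change of state works.*

*(b) There is a signed basis $L$ such that $L^{-1}(R\,|\,I)$ satisfies the 3–2 condition and each of its columns is nonnegative or nonpositive.*

*Under (b), the map $\varphi(s)=Ls$ works. If $R$ has rank $n$, these statements are also equivalent to:*

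*(c) Some change of state works.*

The search for a useful state thus reduces to a finite list. The rank assumption holds, for instance, when every component is also sold as a spare part. We apply the theorem to three systems.

- **W system with two products.** Let $R_1=e_1+e_3$ and $R_2=e_2+e_3$. The identity map fails by Theorem 5. With $L=(R_1\,|\,{-e_1}\,|\,e_2)$, the two nonbasic columns become $(1,1,0)$ and $(1,1,1)$. So the profit is supermodular in $s=(y_3,\,y_3-y_1,\,y_2)$.

- **W system with $q\ge3$ products.** Product $j$ uses its own component $j$ and the common component $q+1$. Every basis contains $e_j$ or $R_j$ for each $j\le q$, and contains both for at most one $j$. Take two indices $j,k$ for which it contains just one. The expansion of $e_{q+1}$ uses neither of these two basic columns, so it uses some third one. In these three coordinates, the nonbasic columns for $j$ and $k$ have rows $(*,0)$, $(0,*)$, $(*,*)$, where each $*$ is nonzero. Hence no smooth change of state works. If the common component is also sold alone, no change of state works.

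- **Triangle system.** There are three components and three products $e_1+e_2$, $e_1+e_3$, $e_2+e_3$, so $R$ has full rank. The proof of Theorem 6 shows that under (b), $L^T\nu$ is a lattice-vector for every normal $\nu$ of a hyperplane spanned by columns of $(R\,|\,I)$. The normals $e_i+e_j-e_k$ force two products into the basis, say $e_1+e_3$ and $e_2+e_3$. The normals $e_1-e_2$ and $e_3$ then force the third product. The normals $e_i$ now require three pairwise opposite signs, so no change of state works.

Theorem 4 nevertheless applies to the revenue $\max\{r^Tv:Rv\le y,\ v\ge0\}$ of every ATO system with unlimited demand. Varying the demand moves the kinks through an open set of states, and a homeomorphism cannot flatten all of them.

## 5. Conclusion

A change of state removes the two-resource restriction from Theorem 2 on the positive orthant, while it extends Theorem 1 by linear substitutions only. The complementarity in Theorem 4 is among the indices (3), and says nothing about complementarity of the physical resources.

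We do not characterize the constraints that admit a change of state for one general right-hand side. We also leave open what nonsmooth changes achieve for ATO systems whose bill of materials lacks full row rank.

## References

Chambers CP, Echenique F (2009) Supermodularity and preferences. *J. Econom. Theory* 144(3):1004–1014.

Chen X, Hu P, He S (2013) Preservation of supermodularity in parametric optimization problems with nonlattice structures. *Oper. Res.* 61(5):1166–1173.

Chen X, Long DZ, Qi J (2021) Preservation of supermodularity in parametric optimization: Necessary and sufficient conditions on constraint structures. *Oper. Res.* 69(1):1–12.

Echenique F (2004) A characterization of strategic complementarities. *Games Econom. Behav.* 46(2):325–347.

Evans LC, Gariepy RF (2015) *Measure Theory and Fine Properties of Functions*, revised ed. (CRC Press).

Long DZ, Qi J, Zhang A (2024) Supermodularity in two-stage distributionally robust optimization. *Management Sci.* 70(3):1394–1409.

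Ohmoto T, Shiota M (2017) $C^1$-triangulations of semialgebraic sets. *J. Topology* 10(3):765–775.

Rockafellar RT (1969) The elementary vectors of a subspace of $R^N$. *Combinatorial Mathematics and Its Applications* (University of North Carolina Press), 104–127.

Stewart GW (1989) On scaled projections and pseudoinverses. *Linear Algebra Appl.* 112:189–193.

Todd MJ (1990) A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.* 38(6):1006–1018.

Topkis DM (1998) *Supermodularity and Complementarity* (Princeton University Press).

Zhou B, Jiang R, Shen S (2026) Supermodularity and submodularity in network interdiction. arXiv:2606.10345.

Zipkin P (2008) On the structure of lost-sales inventory models. *Oper. Res.* 56(4):937–944.

## Appendix

Lemmas 1–3 are stated and proved at the end, independently of the theorems.

### Proof for Theorem 3

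Theorem 1 applied to $(A,BL)$ gives (b)⇒(c), and (c)⇒(a) is immediate.

Assume (a). Put $F_i=-b_i^T\varphi$, so that the constraints read $a_i^Tx\le c_i+F_i(s)$. Every subsystem also satisfies (2), because the other right-hand sides can be raised until two given solutions of the subsystem are feasible. Maximizing $a_i^Tx$ subject to row $i$ alone shows that $F_i$ is supermodular. This uses $a_i\ne0$.

Fix a circuit $\lambda$, with sign chosen so that $\lambda^+\ne0$. Put $P=\sum_i\lambda_i^+F_i$ and $Q=\sum_i\lambda_i^-F_i$. We claim that
$$\min\{P-\gamma,Q\}\ \text{ is supermodular for every }\gamma\in\mathbb R.\tag{4}$$
We use the subsystem indexed by the support of $\lambda$.

Suppose $\lambda^-\neq0$. Take the objective $a=A^T\lambda^+=A^T\lambda^-$, and choose $c$ with $c^T\lambda^+=-\gamma$ and $c^T\lambda^-=0$. The dual feasible set is the segment between $\lambda^+$ and $\lambda^-$. So the value function is $\min\{P-\gamma,Q\}$, and (4) follows.

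Suppose $\lambda^-=0$, so that $Q=0$. By Farkas' lemma, the subsystem is feasible exactly when $P(s)\ge-c^T\lambda$. Thus all superlevel sets of $P$ are sublattices. Passing from $s',s''$ to their meet and join therefore decreases neither the minimum nor the sum of the two values of $P$. Now (4) follows from
$$\min\{\alpha,0\}+\min\{\beta,0\}=\min\{0,\ \min\{\alpha,\beta\},\ \alpha+\beta\}.$$

Finally, $\min\{P-\gamma,Q\}=Q+\min\{\nu^T\varphi-\gamma,0\}$ with $\nu=-B^T\lambda$. Lemma 2 gives (b). Q.E.D.

### Proof for Theorem 4

Take $\varphi$ from Lemma 3 with $\mathcal N=\mathcal N(A,B)$. The components of $-B\varphi$ are concave, so the transformed constraint set is convex. Every fiber contains $0$.

Fix an objective $a$ with finite value. By duality,
$$g(t)=\min_{\lambda\in\Lambda}\,(-B^T\lambda)^Tt,$$
where $\Lambda$ is the finite vertex set of $\{\lambda\ge0:A^T\lambda=a\}$. Hence $G=g\circ\varphi$ is the minimum of the functions $G_\lambda=(-B^T\lambda)^T\varphi$. Since $-B^T\lambda\ge0$, each $G_\lambda$ is continuously differentiable, concave and supermodular. In particular, $G$ is concave.

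Suppose $\lambda$ and $\lambda'$ both attain the minimum at $t=\varphi(s)$. Write $\lambda'-\lambda=\sum_k\lambda^k$ as a sum of circuits, each of whose nonzero entries has the sign of the corresponding entry of $\lambda'-\lambda$ (Rockafellar 1969). Each $\lambda+\lambda^k$ is dual feasible, so $(-B^T\lambda^k)^Tt\ge0$. These numbers sum to zero, so each is zero. Every $B^T\lambda^k$ is zero or a multiple of a member of $\mathcal N$. Lemma 3 therefore gives $\nabla G_\lambda(s)=\nabla G_{\lambda'}(s)$.

A vertex that is minimizing at a point close enough to $s$ is also minimizing at $s$. It follows that $G$ is continuously differentiable, with $\nabla G(s)=\nabla G_\lambda(s)$ for every minimizing $\lambda$.

Let $i\ne j$ and $s'=s+\eta e_j$ with $|\eta|$ small. Choose $\lambda$ minimizing at both $s$ and $s'$. Then
$$\eta\,\big(\partial_iG(s')-\partial_iG(s)\big)=\eta\,\big(\partial_iG_\lambda(s')-\partial_iG_\lambda(s)\big)\ge0.$$
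This holds at every $s$, so the continuous function $\partial_iG$ is nondecreasing in $s_j$. Thus $G$ is supermodular. As $a$ was arbitrary, (2) follows by separation. Q.E.D.

### Proof for Proposition 1

Let $\nu_k=(1,k,k^2,-1-k-k^2)$. These vectors are orthogonal to $\mathbf 1$, and any three are independent. So a vector outside the line $\mathbb R\mathbf 1$ is orthogonal to at most two of them.

Suppose $\varphi$ gives (2), and put $s^0=\varphi^{-1}(\mathbf 1)$. By invariance of domain, $s^0$ is interior to the domain of $\varphi$. Maximizing $x_k$ shows that
$$(1+k+k^2)\varphi_4+\min\{\nu_k^T\varphi,0\}$$
is supermodular.

(a) Let $J$ be the Jacobian at $s^0$. By Lemma 1, each $J^T\nu_k$ is a lattice-vector, so these vectors have at least $34$ zero entries in total. If $J$ is nonsingular, at most one of its columns lies in $\mathbb R\mathbf 1$. The number of zero entries is then at most $17+3\cdot2$, a contradiction.

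(b) Both $\varphi_i$ and $-\varphi_i$ are now supermodular. Consequently each $-|\nu_k^T\varphi|$ is supermodular, and on a box centered at $s^0$ we can write
$$\varphi(s)=\mathbf 1+\sum_{i=1}^4\gamma_i(s_i),\qquad\gamma_i(s_i^0)=0.$$
Split each curve $\gamma_i$ into an upper half ($s_i\ge s_i^0$) and a lower half. These eight arcs meet only at $0$, so at most two lie in $\mathbb R\mathbf 1$. Discard those. Each remaining arc contains a point orthogonal to at most two $\nu_k$. Since $17>16$, some $\nu=\nu_k$ vanishes identically on no remaining arc.

Take $i\ne j$, $s_i>s_i^0$ and $s_j<s_j^0$. Put $\alpha=\nu^T\gamma_i(s_i)$ and $\beta=\nu^T\gamma_j(s_j)$. Apply supermodularity of $-|\nu^T\varphi|$ to $s^0$ and the point obtained by changing both coordinates. This gives $|\alpha+\beta|\ge|\alpha|+|\beta|$, so $\alpha\beta\ge0$.

The graph joining the upper half of $\gamma_i$ to the lower half of $\gamma_j$, for all $i\ne j$, is the graph of the three-dimensional cube. It stays connected when at most two vertices are deleted. Hence $\nu$ has the same weak sign on all remaining arcs, and it vanishes on the discarded ones. So $\nu^T\varphi$ has one weak sign near $s^0$. This is impossible, since $\varphi$ is an open map and $\nu^T\varphi(s^0)=0$. Q.E.D.

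### Proof for Theorem 6

Let $E=(R\,|\,I)$, and let $\mathcal N$ contain one normal of each hyperplane spanned by columns of $E$. Call an invertible $L$ *admissible* if $L^T\nu$ is a lattice-vector for all $\nu\in\mathcal N$.

**Step 1: an admissible $L$ works.** Up to an affine function of $y$, the profit is the maximum of a linear objective subject to $Rv-y\le0$, $v\le d$, $-v\le0$. A circuit $(\nu,\alpha,\beta)$ of this system satisfies $R^T\nu+\alpha-\beta=0$ and contributes the vector $-\nu$.

Suppose $\nu\ne0$. Then the columns of $E$ orthogonal to $\nu$ span $\nu^\perp$. Otherwise some $\nu'$ independent of $\nu$ would be orthogonal to all of them, and it would give a second independent dependency within the support of the circuit. So $\nu$ is a multiple of a member of $\mathcal N$.

By Theorem 1, the feasible set $L^{-1}\mathbb R^n_+$ is a sublattice and $g(Ls,d)$ is supermodular on it.

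**Step 2: every $\nu\in\mathcal N$ occurs as a kink.** Choose $v^0\in\mathbb R^q_{++}$, and choose $u^0\ge0$ with $u_i^0>0$ exactly when $\nu_i=0$. Put $y^0=Rv^0+u^0\in\mathbb R^n_{++}$. Set
$$p=0,\qquad h=0,\qquad r_j=\max\{(\nu^+)^TR_j,\ (\nu^-)^TR_j\}.$$
Let $d_j^0=v_j^0$ if $\nu^TR_j\neq0$, and $d^0_j=2v_j^0$ otherwise. Note that $\nu^TRd^0=\nu^Ty^0$. We claim that for $(y,d)$ near $(y^0,d^0)$,
$$g(y,d)=(\nu^-)^Ty+\sum_j(\nu^TR_j)^+d_j+\min\{\nu^Ty-\nu^TRd,\ 0\}.\tag{5}$$

The constraints are $u-Rw=y-Rd$, $u\ge0$ and $0\le w\le d$. The objective has the two expressions
$$r^Tv=(\nu^-)^T(y-u)+\sum_j(\nu^TR_j)^+(d_j-w_j)=(\nu^+)^T(y-u)+\sum_j(\nu^TR_j)^-(d_j-w_j).$$
Dropping $u$ and $w$ gives two upper bounds, whose minimum is the right side of (5).

The linear form $\nu^T(u-Rw)$ in $(u,w)$ has coefficients of both signs, because $R\ge0$ has no zero rows. A variable with a positive coefficient is absent from the first expression. A variable with a negative coefficient is absent from the second. A variable with a zero coefficient is absent from both.

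Give one variable of the appropriate sign the small nonnegative value that makes the form equal to $\nu^T(y-Rd)$. Set all other variables with nonzero coefficients to zero. The columns of the remaining variables span $\nu^\perp$, and these variables lie strictly within their bounds at $(u^0,d^0-v^0)$. A small adjustment of them therefore gives a feasible solution. It attains one of the two upper bounds, which proves (5).

**Step 3: an admissible matrix exists under (a), and under (c) when $R$ has rank $n$.** Under (a), apply Step 2 with $v^0=\mathbf 1$ and $d=d^0$. Lemma 1 shows that $J^T\nu$ is a lattice-vector, where $J$ is the Jacobian at $\varphi^{-1}(y^0)$. Let $u^0\to0$. The lattice-vectors form a closed set, so the Jacobian at $\varphi^{-1}(R\mathbf 1)$ is admissible.

Under (c) with rank $n$, the set $R\,\mathbb R^q_{++}$ is open. So we can use the same point $y^0=R\mathbf 1$ for every $\nu$, by taking $u^0$ small. Also $R^T\nu\neq0$, so $\gamma=\nu^TRd$ covers a closed interval around $\nu^Ty^0$ as $d$ varies near $d^0$.

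Choose a box around $\varphi^{-1}(y^0)$ so small that, for every $\nu$, formula (5) applies and $\nu^T\varphi$ stays in this interval. On that box,
$$(\nu^-)^T\varphi+\min\{\nu^T\varphi-\gamma,0\}$$
is supermodular for $\gamma$ in the interval. For any other $\gamma$, it differs by a constant from the function at an endpoint. Lemma 2 gives an admissible matrix.

**Step 4: an admissible matrix can be replaced by an admissible signed basis, and then (b) holds.** Express the columns of $E$ in an admissible basis. Each hyperplane spanned by columns then has an equation $x_i=0$ or $x_i=\kappa x_j$ with $\kappa>0$. Every proper subspace spanned by columns is an intersection of such hyperplanes. Consequently:

(∗) Every subspace spanned by columns has a basis of nonnegative vectors with disjoint supports.

Applied to one column and to two columns, (∗) gives the sign condition and the 3–2 condition in (b). It remains to show that, for any $i$, the $i$th basis vector can be replaced by a nonzero multiple of a column without losing admissibility. Doing this for $i=1,\dots,n$ and rescaling by positive factors gives a signed basis.

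Change signs so that all columns are nonnegative, and scale those with a positive $i$th entry so that this entry is $1$. Let $a$ be such a column, and let $b$ be any column independent of $a$. By (∗),
$$a=w'+\alpha w,\qquad b=b_iw'+\beta w,\tag{6}$$
where $w,w'\ge0$ have disjoint supports, $w'_i=1$, and $\alpha,\beta\ge0$. In particular, the columns with $i$th entry $1$ form a chain. Let $a$ be the least of them, and replace the $i$th basis vector by $a$.

Let $\nu$ be the normal, in the current coordinates, of a hyperplane spanned by columns. The replacement changes only its $i$th entry, which becomes $\nu^Ta$. If admissibility fails, we may therefore assume that $\nu^Ta>0$ and $\nu_j>0$ for some $j\ne i$.

Take any column $b\in\nu^\perp$. It is independent of $a$, and $b-b_ia\ge0$ by the choice of $a$. By (6), $b-b_ia$ is a positive multiple of $w$. Hence $\nu^Tw\le0$ and
$$\nu^Tw'=\nu^Ta-\alpha\,\nu^Tw>0.$$
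Since $\nu_j$ is the only positive entry of $\nu$, we get $w'_j>0$. So $w_j=0$, that is, $b_j=a_jb_i$.

The columns in $\nu^\perp$ span it, so $\nu^\perp=\{x:x_j=a_jx_i\}$. This hyperplane contains $a$, contradicting $\nu^Ta>0$.

**Step 5: a matrix $L$ as in (b) is admissible.** Change column signs in $L^{-1}E$ to obtain a nonnegative matrix $R'$ satisfying the 3–2 condition. By Theorem 5, the identity works for the bill of materials $R'$. By the first part of Step 3, every hyperplane spanned by columns of $R'$ has a lattice-vector as its normal. These normals are the vectors $L^T\nu$, $\nu\in\mathcal N$. Step 1 now shows that $\varphi(s)=Ls$ works, which gives (a) and (c). Q.E.D.

### Lemmas

Fix a point $s$ and indices $i\ne j$. For a function $F$, write
$$\square_\eta F=F(s+\eta e_i+\eta e_j)+F(s-\eta e_i-\eta e_j)-F(s+\eta e_i-\eta e_j)-F(s-\eta e_i+\eta e_j).$$

**Lemma 1.** *Suppose $Q+\min\{D-D(s),0\}$ is supermodular near $s$. Suppose $D$ is differentiable at $s$ in the variables $(s_i,s_j)$, and $\square_\eta Q=o(\eta)$ as $\eta\downarrow0$. Then $\partial_iD(s)\,\partial_jD(s)\le0$. In particular, if $Q$ and $D$ are differentiable at $s$, then $\nabla D(s)$ is a lattice-vector.*

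**Proof.** With $\alpha=\partial_iD(s)$ and $\beta=\partial_jD(s)$,
$$0\le\square_\eta\big(Q+\min\{D-D(s),0\}\big)=\eta\big(|\alpha-\beta|-|\alpha+\beta|\big)+o(\eta).$$
Hence $\alpha\beta\le0$. Q.E.D.

**Lemma 2.** *Let $\varphi$ be a continuous injective map from a box in $\mathbb R^n$ to $\mathbb R^n$, and let $\mathcal N\subset\mathbb R^n\setminus\{0\}$ be finite. Suppose that for each $\nu\in\mathcal N$ there is a continuous $Q_\nu$ such that $Q_\nu+\min\{\nu^T\varphi-\gamma,0\}$ is supermodular for every $\gamma\in\mathbb R$. Then there is an invertible $L$ such that $L^T\nu$ is a lattice-vector for all $\nu\in\mathcal N$.*

**Proof.** We may assume $\mathcal N\ne\emptyset$. Put $D_\nu=\nu^T\varphi$. Extreme values of $\gamma$ show that $Q_\nu$ and $Q_\nu+D_\nu$ are supermodular. Thus $D_\nu$ and $\min\{D_\nu-\gamma,0\}$ are differences of continuous supermodular functions. By invariance of domain, $\varphi$ is an open map on the interior of the box. The measure-theoretic facts used below are in Evans and Gariepy (2015).

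*First, we may assume that every $D_\nu$ is Lipschitz.* Fix $i$, and write points as $(\xi,z)$, where $\xi$ is the $i$th coordinate. For $\xi\le\xi'$, put $\Delta F(z)=F(\xi',z)-F(\xi,z)$.

If $F$ is continuous and supermodular, $\Delta F(z)$ lies between its values at the least point $\underline z$ and the greatest point $\overline z$. Therefore
$$|\Delta F(z)-\Delta F(z')|\le\omega(\xi')-\omega(\xi)\quad\text{for all }z,z',\tag{7}$$
where $\omega=F(\cdot,\overline z)-F(\cdot,\underline z)$ is continuous and nondecreasing. An estimate of the form (7) also holds for a difference $F$ of two such functions. In particular, $F(\cdot,z)-F(\cdot,z')$ has bounded variation.

Fix $D=D_\nu$. There are two cases.

- Suppose $D(\xi,z)<\gamma<D(\xi,z')$ for some $\xi,z,z',\gamma$. These inequalities persist on an interval of values of $\xi$. Applying (7) to $F=\min\{D-\gamma,0\}$ shows that $D(\cdot,z)$ has bounded variation there.
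- Otherwise $D$ depends only on $\xi$. Being an open map on the interior, it has no interior local extremum, so it is monotone.

In either case, after shrinking the $i$th side, $D(\cdot,z)$ is continuous and of bounded variation for one $z$. Combining this with (7) for $F=D$ gives a continuous nondecreasing $\tau_{\nu,i}$ with
$$|\Delta D(z')|\le\tau_{\nu,i}(\xi')-\tau_{\nu,i}(\xi)\quad\text{for all }z'.$$
Repeat this for all $\nu$ and $i$; further shrinking preserves earlier estimates. Then replace each coordinate $s_i$ by $s_i+\sum_\nu\tau_{\nu,i}(s_i)$. This is a homeomorphism and a lattice isomorphism between boxes. It preserves the hypotheses and makes every $D_\nu$ Lipschitz.

*Second, $\nabla D_\nu$ is a lattice-vector almost everywhere.* Fix $i\ne j$ and the values of all other coordinates. On this slice, the mixed differences of $Q_\nu$ over rectangles define a finite Borel measure. By Lebesgue's differentiation theorem for measures, $\square_\eta Q_\nu=O(\eta^2)$ at almost every point of the slice. By Rademacher's theorem, the restriction of $D_\nu$ to the slice is differentiable almost everywhere. Lemma 1 gives $\partial_iD_\nu\,\partial_jD_\nu\le0$ almost everywhere on the slice. Fubini's theorem gives the claim.

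*Third, the derivative has full rank on a set of positive measure.* Let the rows of the $k\times n$ matrix $M$ be a basis of $\operatorname{span}\mathcal N$ chosen from $\mathcal N$, and let $M^\dagger$ be a right inverse. The map $G=M\varphi$ is Lipschitz. Suppose that it is differentiable with rank less than $k$ outside a null set $Z$.

Take an interior point $s^0$. On a small closed ball $|w|\le\rho$ in $\mathbb R^k$, the map
$$\sigma(w)=\varphi^{-1}\big(\varphi(s^0)+M^\dagger w\big)$$
is continuous, takes interior values, and satisfies $G(\sigma(w))=G(s^0)+w$. Approximate $\sigma$ uniformly by a smooth map $\tilde\sigma$. By Fubini's theorem, after an arbitrarily small translation we have $\tilde\sigma(w)\notin Z$ for almost every $w$.

The Lipschitz map $\Phi=G\circ\tilde\sigma-G(s^0)$ then has zero Jacobian determinant almost everywhere. Its image is null by the area formula. But we can arrange $|\Phi(w)-w|\le\rho/2$ on the ball. For every $|w_0|\le\rho/2$, Brouwer's theorem gives a fixed point of $w\mapsto w_0+w-\Phi(w)$, so $w_0$ is in the image of $\Phi$. This is a contradiction.

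*Finally,* choose a point where $G$ has a derivative of rank $k$ and every $\nabla D_\nu$ is a lattice-vector. Take $k$ independent columns of this derivative and apply $M^\dagger$ to them. Together with a basis of $\ker M$, they form an invertible matrix $L$. Each $L^T\nu$ consists of $k$ distinct entries of $\nabla D_\nu$ followed by zeros, so it is a lattice-vector. Q.E.D.

**Lemma 3.** *For every finite $\mathcal N\subset\mathbb R^n$ there is a continuously differentiable homeomorphism $\varphi$ of $\mathbb R^n_{++}$ with the following properties. Its components are increasing, concave, supermodular and homogeneous of degree one. For $\nu\in\mathcal N$, the gradient of $\nu^T\varphi$ vanishes wherever $\nu^T\varphi$ does.*

**Proof.** Let $\Delta^\circ=\{\theta\in\mathbb R^n_{++}:\mathbf 1^T\theta=1\}$ and $H=\mathbf 1^\perp$. Derivatives on these sets are taken in orthonormal coordinates of $H$.

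List the vectors $e_1,\dots,e_n$ followed by the members of $\mathcal N$ as $q_1,q_2,\dots$. Put $h_k=q_k^T\theta$ and $v_k=\Pi q_k$. For $\varepsilon\in[0,1]$, define $w_k=w_k(\theta)$ by
$$h_k=-1/w_k\quad(k\le n),\qquad h_k=w_k^3+\varepsilon w_k\quad(k>n),$$
and put $\Gamma_\varepsilon(\theta)=\sum_kw_kv_k$.

Each $w_k$ is a continuous increasing function of $h_k$. So $\Gamma_\varepsilon$ is the gradient of $-\sum_i\log\theta_i$ plus a bounded convex function. This sum is strictly convex and tends to infinity at the boundary of $\Delta^\circ$. Hence $\Gamma_\varepsilon:\Delta^\circ\to H$ is a continuous bijection, and so a homeomorphism by invariance of domain. Let $\Theta_\varepsilon$ be its inverse.

*Bounds for $\varepsilon>0$.* Put $\kappa_k=dh_k/dw_k$. This equals $\theta_k^2$ for $k\le n$, and $3w_k^2+\varepsilon$ for $k>n$. Its derivative $\kappa_k'$ with respect to $w_k$ is $2\theta_k^3$ or $6w_k$, respectively. In both cases
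$$|\kappa_k'|\le4\sqrt{\kappa_k}.\tag{8}$$
The Jacobian of $\Gamma_\varepsilon$ is the positive definite matrix $M=\sum_kv_kv_k^T/\kappa_k$. Thus $\Theta_\varepsilon$ is smooth, with Jacobian $M^{-1}$. Regarding $h_k$ and $w_k$ as functions of $z=\Gamma_\varepsilon(\theta)$, we have
$$\nabla h_k=M^{-1}v_k,\qquad\nabla w_k=M^{-1}v_k/\kappa_k.$$

We use the following theorem of Stewart (1989) and Todd (1990). If $K$ has full column rank, then the operator norm of $WK(K^TWK)^{-1}$ is bounded over all positive diagonal matrices $W$. Apply it with the $v_k^T$ as the rows of $K$ and $W=\operatorname{diag}(1/\kappa_k)$. It gives a constant $\chi>0$, independent of $z$ and $\varepsilon$, with
$$\sum_k(\xi^T\nabla w_k)^2\le\chi^2|\xi|^2\quad\text{for all }\xi\in H.\tag{9}$$
In particular,
$$|\nabla\theta_i|\le\chi\theta_i\quad(i\le n),\qquad|\nabla h_k|\le\chi\big(3|h_k|^{2/3}+\varepsilon\big)\quad(k>n).\tag{10}$$

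Differentiating $\nabla\theta_i=M^{-1}v_i$ gives
$$\nabla^2\theta_i=\sum_k(v_i^TM^{-1}v_k)\,\frac{\kappa_k'}{\kappa_k}\,\nabla w_k\nabla w_k^T.$$
Since $M\succeq v_kv_k^T/\kappa_k$, we have $v_k^TM^{-1}v_k\le\kappa_k$. By the Cauchy–Schwarz inequality,
$$|v_i^TM^{-1}v_k|\le\sqrt{\kappa_i\kappa_k}=\theta_i\sqrt{\kappa_k}.$$
Together with (8) and (9), this yields $\|\nabla^2\theta_i\|\le4\chi^2\theta_i$. Hence
$$|\nabla\log\theta_i|\le\chi,\qquad\|\nabla^2\log\theta_i\|\le5\chi^2.\tag{11}$$

*The map.* Let $\delta=1/(4n\chi)$ and
$$\varphi^\varepsilon(s)=(s_1\cdots s_n)^{1/n}\,\Theta_\varepsilon(\delta\,\Pi\log s).$$
This is a homeomorphism of $\mathbb R^n_{++}$, homogeneous of degree one. For $\varepsilon=0$, its inverse is given by (3).

Let $\varepsilon>0$. Write a component $F$ of $\varphi^\varepsilon$ as $\exp f(\log s)$. By (11),
$$\partial_jf\ge\frac1n-\delta\chi=\frac3{4n},\qquad|\partial_{jl}f|\le5\delta^2\chi^2=\frac5{16n^2}.$$
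So $F$ is increasing, and for $j\ne l$,
$$s_js_l\,\partial_{jl}F=F\,(\partial_jf\,\partial_lf+\partial_{jl}f)>0.$$
Thus $F$ is supermodular. By homogeneity, the symmetric matrix $(s_js_l\,\partial_{jl}F)$ has zero row sums. Its off-diagonal entries are positive, so it is negative semidefinite and $F$ is concave.

*The limit.* As $\varepsilon\downarrow0$, the difference $\Gamma_\varepsilon-\Gamma_0$ tends to zero uniformly on $\Delta^\circ$. Therefore $\Gamma_0(\Theta_\varepsilon(z))\to z$, and so $\Theta_\varepsilon\to\Theta_0$ pointwise. The first and second derivatives of $\Theta_\varepsilon$ are uniformly bounded. By the Arzelà–Ascoli theorem, $\Theta_0$ is continuously differentiable and the first derivatives converge locally uniformly.

Hence $\varphi=\varphi^0$ is continuously differentiable, and its components inherit concavity, supermodularity and the bound $\partial_jf\ge3/(4n)$. Passing to the limit in (10) gives
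$$|\nabla(\nu^T\Theta_0)|\le3\chi\,|\nu^T\Theta_0|^{2/3}\quad\text{for }\nu\in\mathcal N.$$
By the product rule, the gradient of $\nu^T\varphi$ vanishes wherever $\nu^T\varphi=0$. Q.E.D.
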